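# Gradual SDN Upgrades at Bounded Treewidth: A Tight 3/4 Threshold Under Unique Shortest-Path Routing

Claude

*Autonomous unpublished manuscript*

**Abstract**—An Internet service provider (ISP) that migrates to software-defined networking (SDN) must choose, within a budget, which routers to upgrade in which period. A basic goal is to maximize the traffic that crosses an upgraded router. Poularakis, Iosifidis, Smaragdakis and Tassiulas gave a $(1-1/e-\epsilon)$-approximation for this problem, and $1-1/e\approx0.632$ is optimal for arbitrary routes. We pass this barrier when the topology has bounded treewidth and flows follow unique shortest paths or, more generally, use a bounded number of subpaths between any two nodes. For such networks and every fixed $\epsilon>0$, we give a randomized polynomial-time algorithm with expected ratio $3/4-\epsilon$. It never exceeds the budget, and it allows any number of periods and any route lengths, rates and prices. No larger constant holds for all treewidth bounds: for every $\epsilon>0$ there is a $w$ for which ratio $3/4+\epsilon$ is NP-hard at treewidth $w$, even with one period and unique shortest paths.

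**Index Terms**—SDN migration, budgeted coverage, treewidth, approximation algorithms.

## I. INTRODUCTION

### Motivation

Backbone routers are replaced over several years, so an ISP that adopts SDN operates a mixed network for a long time. A flow can be filtered or redirected as soon as one router on its route supports SDN. Early upgrades make traffic programmable for longer, while late upgrades are cheaper.

Poularakis et al. [1] formalized this trade-off as the *programmable traffic maximization* (PTM) problem. Their main guarantee is a $(1-1/e-\epsilon)$-approximation for any number of periods [1, Theorem 3]. As Section II explains, the budgeted coverage algorithm of [2] removes the $\epsilon$. Feige's theorem [3] excludes any larger constant on arbitrary instances, unless P = NP.

That hardness argument treats a route as an arbitrary set of routers. In a network, a route is a path, and it is usually a shortest path. The topology may also have small separators. Trees, rings, trees of rings and ladders, for example, all have treewidth at most two. This raises two questions: (i) *Do the topology and the routing together permit a ratio above $1-1/e$?* and (ii) *If so, how large a ratio?*

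### Methodology and Contributions

We answer both questions for networks of bounded treewidth. In a tree decomposition, the coverage of a flow can be read from just two root-to-leaf paths, however long its route is. We round a linear program (LP) so that these two paths are conditionally independent, in the manner of Gupta, Talwar and Witmer [4]. Two independent chances of coverage give the factor $3/4$.

The main obstacle is time. Recording upgrade times along a root-to-leaf path takes $T^{\Theta(\log N)}$ possibilities for $N$ nodes and $T$ periods. We instead describe a deadline by the amount of *additional* traffic it secures, and show that polynomially many descriptions suffice. A second obstacle is that the rounding preserves the budget only in expectation. We overcome it with linear constraints that bound the variance of the price.

Our results are the following.

- *A ratio above $1-1/e$.* Suppose the treewidth and the number of subpaths used between any two nodes are bounded. For every fixed $\epsilon>0$, PTM then has a randomized polynomial-time $(3/4-\epsilon)$-approximation, with the number of periods part of the input (Theorem 2).
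- *A matching limit.* For every $\epsilon>0$, ratio $3/4+\epsilon$ is NP-hard at some constant treewidth, even with unique shortest paths (Theorem 1).

The hardness construction also shows that neither assumption of Theorem 2 can be dropped (Proposition 1).

Section II gives the model. Section III proves the hardness results, and Section IV develops the algorithm. Section V compares the results with earlier work, and Section VI concludes.

## II. MODEL AND PROBLEM FORMULATION

We use the model of [1]. The topology is an undirected graph on a set $\mathcal N$ of $N\ge2$ nodes. Each flow $f$ follows a given simple path, its *route*, with node set $\mathcal N_f$. In period $t\in\{1,\dots,T\}$, flow $f$ has rate $\lambda_{tf}\ge0$, and upgrading node $n$ has price $b_{tn}\ge0$. The budget is $B$. All numbers are rational, and $I$ denotes the input length.

An *upgrade* is a pair $(t,n)$. A *demand* is a pair $e=(t,f)$, with weight $\lambda_e=\lambda_{tf}$. A set $S$ of upgrades *covers* $(t,f)$ if it contains some $(t',n)$ with $t'\le t$ and $n\in\mathcal N_f$. Let $J(S)$ be the weight of the covered demands and $b(S)$ the total price. The PTM problem is

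$$\mathrm{OPT}=\max\{J(S): b(S)\le B\}.\tag{1}$$

The formulation in [1] also forbids upgrading a node twice. Keeping only the earliest upgrade of each node preserves $J$ and does not raise the price, so we omit this constraint. Thus (1) is a budgeted maximum coverage problem, and [2] gives ratio $1-1/e$ for every $T$.

As in [1], prices are non-increasing in $t$. This loses no generality, because an upgrade can always be replaced by a cheaper earlier one. We do not assume that rates grow with time.

**Definition 1:** A *tree decomposition* is a tree whose vertices carry sets of nodes, called *bags*. The two ends of every link lie in a common bag, and the bags containing any given node form a nonempty connected subtree. The *treewidth* is the least $w$ for which some tree decomposition has all bags of size at most $w+1$.

We reserve "node" for the network and "vertex" for the decomposition.

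**Definition 2:** The *route diversity* $\rho$ is the maximum, over ordered pairs of nodes $(n,n')$, of the number of distinct subpaths from $n$ to $n'$ that occur in routes.

If every route is the unique shortest path between its ends, for some positive link lengths, then $\rho=1$. If routes are shortest paths and at most $\rho$ shortest paths join any pair of nodes, the diversity is at most $\rho$.

## III. COMPLEXITY ANALYSIS AT BOUNDED TREEWIDTH

We first determine how much an algorithm can hope to gain from bounded treewidth.

**Theorem 1:** *For every $\epsilon>0$ there is a constant $w$ such that PTM is NP-hard to approximate within $3/4+\epsilon$ on networks of treewidth at most $w$. This holds even if $T=1$ and every route is the unique shortest path between its ends.*

The proof uses two lemmas. The first is a form of Feige's coverage construction [3], which we prove in the version needed here. It starts from the following problem.

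*Label Cover:* The input is a biregular bipartite graph with sides $U,U'$ and a map $\pi_{uu'}:\Sigma\to\Sigma'$ for each edge. A labeling of $U$ by $\Sigma$ and of $U'$ by $\Sigma'$ satisfies an edge if its map sends the label of $u$ to the label of $u'$. For every $\eta>0$ there are fixed alphabets $\Sigma,\Sigma'$ for which it is NP-hard to distinguish the following cases [3], [5], [6]. In a YES instance, some labeling satisfies all edges. In a NO instance, every labeling satisfies at most an $\eta$ fraction.

Fix $k\ge2$ and write $[k]=\{1,\dots,k\}$. Let $\Omega=[k]\times U\times\Sigma$, and give $Y\subseteq\Omega$ the cost $c(Y)=|Y|/(k|U|)$. To form a *test*, choose $u'\in U'$, neighbors $u_1,\dots,u_k$ of $u'$, and a map $\chi:\Sigma'\to[k]$. All choices are uniform, and the neighbors and $\chi$ are independent given $u'$. The test is the set

$$\bigcup_{i\in[k]}\{i\}\times\{u_i\}\times A_i,\qquad A_i=\{a\in\Sigma:\chi(\pi_{u_iu'}(a))=i\}.$$

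Listing all outcomes gives polynomially many equally likely tests. Let $g(Y)$ be the fraction of them that meet $Y$.

**Lemma 1:** *Fix $k\ge2$ and $\gamma>0$, and let $\eta$ be small enough. In a YES instance, some $Y$ has $c(Y)=g(Y)=1$. In a NO instance, every random set $Y$ with $\mathbb E\,c(Y)\le1$ satisfies*

$$\mathbb E\,g(Y)\le1-(1-1/k)^k+\gamma.$$

*Proof:* In a YES instance, take all $(i,u,a)$ in which $a$ is the label of $u$. Every test is met at the index $i$ that $\chi$ assigns to the label of $u'$.

In a NO instance, first fix $Y$. For a random test, put $Y_i=\{a:(i,u_i,a)\in Y\}$ and $s=\sum_i|Y_i|$. Each $u_i$ is uniform, so $\mathbb E s=kc(Y)$. If the projections $\pi_{u_iu'}(Y_i)$ are pairwise disjoint, the test misses $Y$ with probability at least $(1-1/k)^s$ over $\chi$.

Fix $\Lambda\ge1$ and $i\ne j$. Consider the event that $s\le\Lambda$ and the projections of $Y_i$ and $Y_j$ intersect. Label each $u$ by a random member of $\{a:(i,u,a)\in Y\}$. Label each $u'$ by choosing a random neighbor $\tilde u$ and projecting a random member of $\{a:(j,\tilde u,a)\in Y\}$. Use arbitrary labels for empty sets. The expected fraction of satisfied edges is at least $\Lambda^{-2}$ times the probability of the event. That probability is therefore at most $\Lambda^2\eta$.

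It follows that

$$1-g(Y)\ge\mathbb E(1-1/k)^s-(1-1/k)^\Lambda-k^2\Lambda^2\eta .$$

Choose $\Lambda$, and then $\eta$, so that the two subtracted terms total at most $\gamma$. Averaging over a random $Y$ and applying Jensen's inequality proves the claim. ∎

The second lemma realizes sets as unique shortest paths. Take a list of *patterns* $P_1,\dots,P_m\subseteq[r]$ and a number $\gamma\in(0,1)$. Put $M=\lceil10r^2m^2/\gamma^2\rceil$.

A *line* is a pair $\ell=(\alpha,\beta)\in[M]^2$. Give each line an independent uniform index $i(\ell)\in[m]$. Its route $\Gamma_\ell$ is the polygonal curve through the points

$$\left(j,\ \alpha+j\beta+\tfrac14\mathbf 1[j\in P_{i(\ell)}]\right),\qquad j=0,\dots,r+1.$$

A *site* in column $j\in[r]$ is a point $(j,\alpha+j\beta+\frac14)$ for some line $(\alpha,\beta)$. Its weight $\omega$ is the fraction of lines that give this point, so each column has total weight one.

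The *template* is the network formed by the routes. Its nodes are the displayed points, the crossings and the sites. A site used by no route is an isolated node. For a set $X$ of sites, put

$$X^\ell=\{j\in[r]:(j,\alpha+j\beta+\tfrac14)\in X\}.$$

Then $\Gamma_\ell$ meets $X$ exactly when $P_{i(\ell)}\cap X^\ell\ne\emptyset$. Also, for a uniform line $\ell$, the probability that $j\in X^\ell$ equals the weight of $X$ in column $j$.

**Lemma 2:** *The template is planar. It has positive rational link lengths, computable in time polynomial in $M$, under which every $\Gamma_\ell$ is the unique shortest path between its ends. With probability at least $0.99$, all sets $X$ of sites and all $i\in[m]$ satisfy*

$$\left|\frac m{M^2}\,\#\{\ell:i(\ell)=i,\ \Gamma_\ell\text{ meets }X\}-\Pr_\ell[P_i\cap X^\ell\ne\emptyset]\right|\le\gamma.\tag{2}$$

*Proof:* Every slope on a route with parameter $\beta$ is within $1/4$ of $\beta$. Distinct routes with the same $\beta$ are disjoint, and routes with different $\beta$ meet at most once. Every crossing is a node, so the template is planar. Each link is straight and belongs to exactly one route.

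Define linear functions $\varphi_\beta(x,y)=(M^2-\beta^2)x+2\beta y$. Consider a link on a route with parameter $\beta'$. Its left-to-right displacement is $\Delta=(x,(\beta'+\xi)x)$, where $x>0$ and $|\xi|\le1/4$. Give it length $\varphi_{\beta'}(\Delta)$. For every $\beta\in[M]$ we have $\varphi_\beta(\Delta)>0$ and

$$\varphi_{\beta'}(\Delta)-\varphi_\beta(\Delta)=(\beta'-\beta)(\beta'-\beta+2\xi)x,$$

which is positive unless $\beta'=\beta$.

Hence the length of any walk is at least $\varphi_\beta$ of its total displacement. Equality holds exactly when the walk only moves right along routes with parameter $\beta$. These routes are disjoint, which proves uniqueness.

For fixed $X$ and $i$, Hoeffding's inequality bounds the failure probability of (2) by $2\exp(-2\gamma^2M^2/m^2)\le2e^{-20r^2M}$. There are at most $r(r+1)M$ sites. A union bound over at most $m2^{r(r+1)M}$ pairs $(X,i)$ finishes the proof. ∎

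*Proof of Theorem 1:* Apply Lemma 1 with $k=2$, and put $q=|\Sigma|$. Use $r=2q+1$ columns. Identify the first $q$ with $\{1\}\times\Sigma$ and the last $q$ with $\{2\}\times\Sigma$. Take as patterns all $m=4^q$ pairs $(A_1,A_2)$ of subsets of $\Sigma$. Fix a template satisfying (2). Its size depends only on $\gamma$.

Keep one copy of the nodes with horizontal coordinate $q+1$, called the middle nodes. For each $u\in U$, attach to them one copy of the left side of the template and one copy of the right side. Deleting the middle nodes leaves components of constant size, so the treewidth is bounded by a constant.

Give each site in a side copy the price $\omega/(2|U|)$. Give all other nodes price $2$, and set $B=1$. Let $n_0$ be the number of tests. For each test $(u_1,A_1,u_2,A_2)$ and each line $\ell$ with pattern $(A_1,A_2)$, create a flow of rate $m/(M^2n_0)$. It follows $\Gamma_\ell$ from the left copy of $u_1$ to the right copy of $u_2$.

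Any walk in this network projects to a template walk of equal length. A shortest walk between the ends of a flow must therefore project to $\Gamma_\ell$. Since $\Gamma_\ell$ has only one middle node, this walk is the flow's route. Thus all routes are unique shortest paths.

Let $X$ be a set of nodes of total price at most one. For a line $\ell$, let $Y^\ell$ contain $(i,u,a)$ when $X$ contains the site given by $\ell$ in column $(i,a)$ of the copy for $u$. Then $\mathbb E_\ell\,c(Y^\ell)$ is the price of $X$. For each test, apply (2) to the sites of $X$ in its two copies. Averaging over the tests gives

$$|J(X)-\mathbb E_\ell\,g(Y^\ell)|\le\gamma.$$

In a NO instance, Lemma 1 now gives $\mathrm{OPT}\le3/4+2\gamma$. In a YES instance, take the set $Y$ of Lemma 1. For each $(i,u,a)\in Y$, buy all sites in column $(i,a)$ of the copy for $u$. The price is one and $Y^\ell=Y$ for every $\ell$, so $\mathrm{OPT}\ge1-\gamma$. Taking $\gamma$ small proves the theorem. ∎

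The same lemmas explain why the algorithm will need both of its assumptions.

**Proposition 1:** *Fix $\epsilon>0$. Unless $\mathrm{NP}\subseteq\mathrm{BPP}$, PTM with $T=1$ has no randomized polynomial-time $(1-1/e+\epsilon)$-approximation on either of these classes: (a) networks of treewidth two with unrestricted route diversity; (b) planar networks in which every route is a unique shortest path.*

*Proof:* Apply Lemma 1 with large $k$ and small $\gamma$. Identify $\Omega$ with $[r]$ and set $B=1$.

For (a), take a path $n_0,\dots,n_r$ of unaffordable nodes. For each $j\in[r]$, add a detour node of price $1/(k|U|)$ adjacent to $n_{j-1}$ and $n_j$. For each test, send a unit flow from $n_0$ to $n_r$ through exactly the detours in that test. This reproduces the coverage instance.

For (b), sample the template whose patterns are the tests. It has polynomial size. Give each route rate $1/M^2$, each site price $\omega/(k|U|)$, and each other node price $2$. A set $X$ of sites has price $\mathbb E_\ell\,c(X^\ell)$. When (2) holds, $J(X)$ is within $\gamma$ of $\mathbb E_\ell\,g(X^\ell)$. The optimum is then at least $1-\gamma$ in a YES instance and at most $1-(1-1/k)^k+2\gamma$ in a NO instance. ∎

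## IV. A TIGHT APPROXIMATION AT BOUNDED TREEWIDTH

Let the treewidth be at most $w\ge1$ and the route diversity at most $\rho\ge1$. For $\epsilon\in(0,1)$, put

$$\delta=\lceil20/\epsilon\rceil^{-2},\qquad p=2\rho(3w+3)^2+3w+3.$$

### Decomposing the Routes

In time $N^{O(w)}$ one can compute a rooted binary tree decomposition with bags of size at most $3w+3$ and $L=O(\log N)$ levels [7], [8]. By adding leaves with empty bags, we ensure that the root is internal and every internal vertex has two children. The *root path* of a vertex is the path from the root to it.

**Definition 3:** The *home* of a node is the highest vertex whose bag contains it. Let $\mathcal V_v$ be the set of nodes whose homes lie in the subtree of $v$. A *segment* of $v$ is the set of interior nodes of a route subpath whose ends are outside $\mathcal V_v$ and whose nonempty interior is inside $\mathcal V_v$. The *parts* of $v$ are the segments of its children and the singletons $\{n\}$ with home $v$.

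If one node set is a part of several vertices, we treat its occurrences as different parts.

**Lemma 3:**

1. *Every vertex has at most $p$ parts and at most $p$ segments. The root has no segments.*
2. *Every segment of $v$ is a union of parts of $v$.*
3. *For every flow $f$, one can find two distinct leaves such that $\mathcal N_f$ is a union of parts of vertices on their root paths.*

*Proof:* A node outside $\mathcal V_v$ with a neighbor inside $\mathcal V_v$ occurs in a bag in the subtree of $v$. Its home is above $v$, so it belongs to the bag of $v$. Thus $v$ has at most $\rho(3w+3)^2$ segments. At the root, no node lies outside $\mathcal V_v$. This proves 1).

A segment of $v$ splits into nodes with home $v$ and maximal runs inside the sets $\mathcal V_c$ of the children $c$. Each such run is a segment of $c$. This proves 2).

For 3), choose two distinct leaves whose root paths together contain the homes of both ends of $f$. Let $n\in\mathcal N_f$. If the home of $n$ is on one of these paths, use the part $\{n\}$. Otherwise, let $c$ be the highest vertex on the root path of that home which is on neither path. Neither end of $f$ lies in $\mathcal V_c$. So the maximal run of the route inside $\mathcal V_c$ that contains $n$ is a segment of $c$. It is a part of the parent of $c$, which is on one of the two paths. ∎

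For each demand $e=(t,f)$, place one *stub* of weight $\lambda_e$ at each of the two leaves chosen for $f$. A stub is *below* $v$ if its leaf is in the subtree of $v$. Let $v(e)$ be the lowest common ancestor of the two leaves.

### Removing Expensive Upgrades

This step is the standard enumeration of valuable elements, as in [9]. For a set $A$ of upgrades with $b(A)\le B$, put $R=B-b(A)$. Reset the weights of the demands covered by $A$ to zero. The resulting objective is $J'(S)=J(A\cup S)-J(A)$. Call an upgrade *small* if its price is at most $\delta R$.

**Lemma 4:** *There are a set $A$ with $|A|\le\delta^{-2}$ and $b(A)\le B$, and a set $S^*$ of small upgrades with at most one per node, such that*

$$b(S^*)\le R,\qquad J(A)+J'(S^*)\ge(1-\delta)\mathrm{OPT}.$$

*Proof:* Take an optimal solution with at most one upgrade per node, and order it greedily by marginal value. Let $A$ consist of its first $\delta^{-2}$ upgrades, or all of them if there are fewer. By submodularity, each remaining upgrade has marginal value at most $\delta^2\mathrm{OPT}$ over $A$. At most $1/\delta$ of them are not small. Deleting these loses at most $\delta\,\mathrm{OPT}$, and the rest form $S^*$. ∎

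Until we assemble the algorithm, fix these sets and use the reset weights. Put $V=J'(S^*)$. We may assume $V>0$, since otherwise $A$ alone is good enough. Let $\sigma_0$ be the integer power of two in $[2V,4V)$. For a node set $Q$, let $\tau(Q)$ be the first period in which $S^*$ upgrades a node of $Q$, or $\infty$ if there is none.

### Encoding the Upgrade Times

We now describe schedules in a form that has only polynomially many possibilities on each root path. Put $K=p^2L/\delta^2$.

**Definition 4:** A *record* at a vertex $v$ consists of:

- a *scale* $\sigma_v$, equal to $\sigma_0$ at the root, and elsewhere equal to the parent's scale or one quarter of it;
- a nonnegative integer *index* $k_Q$ for each part $Q$ of $v$;
- a *pointer* from each segment of $v$ to a part of $v$ contained in it;
- if $v$ is internal, a mark declaring one child *light*.

Records are decoded from the root downward. Every stub is *open* at the root. At a vertex $v$, put $\mu_v=\delta\sigma_v/(pL)$ and perform these steps.

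1. For each part $Q$, let $W_Q(t)$ be the weight of the open stubs below $v$ whose demands $(t',f)$ satisfy $t'\ge t$ and $Q\subseteq\mathcal N_f$. Put $W_Q(\infty)=0$.
2. Let the *deadline* $d_Q$ be the largest $t\in\{1,\dots,T,\infty\}$ with $W_Q(t)\ge k_Q\mu_v$. If there is none, put $d_Q=\infty$.
3. Declare every stub counted in some $W_Q(d_Q)$ *certified* at $v$. The other open stubs below $v$ remain open at the next vertex on their root paths.
4. Let $D_Q$ be the minimum of $d_Q$ and the values $D_{Q'}$ of the segments $Q'$ of $v$ that point to $Q$. These values were computed at the parent of $v$.
5. For each node $n$ with home $v$ and $D_{\{n\}}<\infty$, make the upgrade $(D_{\{n\}},n)$.

The outcome at $v$ depends only on the records on its root path.

**Definition 5:** A *history* at $v$ is a sequence of records on its root path whose indices sum to at most $K$ and whose upgrades are all small. A *plan* assigns a record to every vertex so that every root path carries a history. A demand is *certified* if at least one of its stubs is certified.

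**Lemma 5:** *There are $N^{O(p\log(p/\delta))}$ histories. The upgrades of a plan cover every demand that the plan certifies.*

*Proof:* On one root path there are at most $4^L$ choices of scales and marks, and at most $p^{pL}$ choices of pointers. The number of choices of indices is at most

$$\binom{K+pL}{pL}\le\left(3(1+p/\delta^2)\right)^{pL}.$$

There are fewer than $2^L$ vertices and $L=O(\log N)$, which gives the count.

We claim that every part $Q$ with $D_Q<\infty$ contains a node upgraded by period $D_Q$. For a singleton at its home, this is step 5. A segment $Q$ of a child points to a part $Q''\subseteq Q$ of that child with $D_{Q''}\le D_Q$. So the claim follows by induction from the leaves.

If $(t,f)$ is certified through $Q$, then $Q\subseteq\mathcal N_f$ and $D_Q\le d_Q\le t$. Hence the demand is covered. ∎

The next lemma is the central step. It shows that this small family of histories loses almost nothing.

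**Lemma 6:** *Some plan has total price at most $R$ and certifies demands of total weight at least $(1-18\delta)V$. Its light marks may be chosen arbitrarily.*

*Proof:* The marks play no role in decoding. Call a stub *good* if $S^*$ covers its demand. Let $G_v$ be the weight of the good stubs below $v$. The total weight of good stubs is $2V$.

*Scales.* For a vertex $v$ with parent $u$, set $\sigma_v=\sigma_u/4$ if $G_v\le\sigma_u/4$, and $\sigma_v=\sigma_u$ otherwise. By induction, $G_v\le\sigma_v$ at every vertex. In both cases, $\sigma_v\le4G_v+\sigma_u/4$.

If $s_i$ is the sum of the scales on level $i$, then $s_0<4V$ and $s_i\le8V+s_{i-1}/2$. Thus every $s_i$ is at most $16V$, and

$$\sum_vp\mu_v=\frac\delta L\sum_v\sigma_v\le16\delta V.\tag{3}$$

*Indices.* At first ignore the limit $K$. Working downward, set

$$k_Q=\lfloor W_Q(\tau(Q))/\mu_v\rfloor$$

for each part $Q$ of $v$. The time $\tau(Q)$ satisfies the inequality in step 2. Therefore

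$$d_Q\ge\tau(Q),\qquad W_Q(d_Q)\ge k_Q\mu_v>W_Q(\tau(Q))-\mu_v.\tag{4}$$

Suppose $S^*$ covers a demand $(t,f)$ that is not certified. By Lemma 3, some vertex $v$ on the root path of one of its stubs has a part $Q\subseteq\mathcal N_f$ with $\tau(Q)\le t$. That stub is open at $v$. It is counted in $W_Q(\tau(Q))$ but not in $W_Q(d_Q)$. By (3) and (4), all such demands together weigh at most $16\delta V$.

*Enforcing the limit $K$.* Let $Z_v$ be the weight of the stubs certified at $v$. These stubs are good by (4), and each stub is certified at most once. Hence $\sum_vZ_v\le2V$.

Let $k(v)$ be the sum of the indices at $v$. Each part satisfies $k_Q\mu_v\le W_Q(d_Q)\le Z_v$, so $k(v)\le pZ_v/\mu_v$. Consequently,

$$\sum_vG_vk(v)\le\sum_v\sigma_v\frac{pZ_v}{\mu_v}=\frac{p^2L}{\delta}\sum_vZ_v\le2\delta VK.\tag{5}$$

The left side is the sum, over good stubs, of the stub's weight times the total index on its root path. By (5), the good stubs whose root paths have total index above $K$ weigh at most $2\delta V$.

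Now reset all indices to zero at every vertex $v$ whose root path, including $v$, has total index above $K$. All deadlines at these vertices become $\infty$. The other vertices are closed under taking parents, so their decoding is unchanged. Every root path now has total index at most $K$.

A stub can lose its certificate only if its root path previously had total index above $K$. The certified demands therefore still weigh at least $(1-18\delta)V$. The inequality $d_Q\ge\tau(Q)$ also still holds for every part.

*Pointers.* Point each segment $Q'$ of $v$ to a part $Q\subseteq Q'$ of $v$ with $\tau(Q)=\tau(Q')$. Such a part exists by Lemma 3. Induction from the root gives $D_Q\ge\tau(Q)$ for every part.

Thus the plan upgrades only nodes that $S^*$ upgrades, and never earlier than $S^*$ does. Since prices are non-increasing, all its upgrades are small and their total price is at most $R$. ∎

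### The Linear Program and Its Rounding

In the plan of Lemma 6, let $C_v^*$ be the price of the upgrades of nodes in $\mathcal V_v$. At each internal vertex, mark a child with the smaller value of $C^*$ as light. Call $v$ *heavy* if $C_v^*>\delta R$.

The heavy vertices are closed under taking parents. The lowest ones have disjoint subtrees, so there are at most $1/\delta$ of them. We can therefore guess all heavy vertices and their records by enumerating collections of at most $1/\delta$ histories.

For a given guess, let $\mathcal H_v$ be the set of histories at $v$ that agree with it, and put $\mathcal H=\bigcup_v\mathcal H_v$. Write $h'\succeq h$ if $h'$ extends or equals $h$. Let $b(h)$ be the price of the upgrades made at the last vertex of $h$.

For a history $h$ at a non-heavy vertex $v$, define

$$\kappa(h)=2^{-j}\delta R.$$

Here $j$ counts the steps to a light child on the way to $v$ from the highest non-heavy vertex on its root path.

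For a demand $e$ and $i\in\{1,2\}$, let $\mathcal H_{e,i}\subseteq\mathcal H$ consist of the histories at the leaf of its $i$th stub that certify this stub. The LP has nonnegative variables $y_h$ and $z_{eh}$:

$$\max\ \sum_e\lambda_e\sum_{h\in\mathcal H_{v(e)}}z_{eh}$$

subject to

$$\sum_{h\in\mathcal H_{\rm root}}y_h=1,\qquad\sum_{h'\in\mathcal H_c,\ h'\succeq h}y_{h'}=y_h\quad(h\in\mathcal H_v,\ c\text{ a child of }v),\tag{6}$$

$$z_{eh}\le y_h,\qquad z_{eh}\le\sum_{i=1}^2\ \sum_{h'\in\mathcal H_{e,i},\ h'\succeq h}y_{h'}\quad(\text{all }e,\ h\in\mathcal H_{v(e)}),\tag{7}$$

$$\sum_{h\in\mathcal H}b(h)y_h\le R,\tag{8}$$

$$\sum_{h'\in\mathcal H,\ h'\succeq h}b(h')y_{h'}\le\kappa(h)y_h\quad(h\in\mathcal H_v,\ v\text{ not heavy}).\tag{9}$$

To round an optimal solution, choose the root history $h$ with probability $y_h$. Given the history $h$ at a vertex, choose an extension $h'$ at each child with probability $y_{h'}/y_h$, independently for the two children. Continue down to the leaves, and let $S$ be the set of upgrades of the resulting plan.

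By (6), each history $h$ occurs with probability $y_h$. Conditional on $h$, any $h'\succeq h$ occurs with probability $y_{h'}/y_h$.

**Lemma 7:** *For the correct guess, the LP is feasible and*

$$\mathbb E J'(S)\ge\tfrac34(1-18\delta)V,\qquad\mathbb E\,b(S)\le R,\qquad\operatorname{Var}b(S)\le4\delta R^2.$$

*Proof:* Let $y$ indicate the histories of the plan in Lemma 6, and let $z$ indicate its certified demands at those histories. Then (6)–(8) hold. Constraint (9) holds because $C^*\le\delta R$ at non-heavy vertices, and each step to a light child at least halves $C^*$. So the LP value is at least $(1-18\delta)V$.

*Coverage.* Fix a demand $e$, and condition on a history $h$ at $v(e)$ with $y_h>0$. Its stubs lie below different children of $v(e)$. They are therefore certified independently, with some probabilities $q_1$ and $q_2$.

Put $s=\min\{1,q_1+q_2\}$. Constraint (7) gives $z_{eh}\le sy_h$. The usual two-variable rounding inequality [10] gives

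$$1-(1-q_1)(1-q_2)\ge1-(1-s/2)^2\ge\tfrac34s.$$

Multiply by $\lambda_ey_h$, sum over $h$ and $e$, and apply Lemma 5. This proves the first bound.

*Price.* The second bound is (8). For the third, let $C_v$ be the random price of the upgrades of nodes in $\mathcal V_v$. We show that every history $h$ with $y_h>0$ at a non-heavy vertex $v$ satisfies

$$\mathbb E[C_v^2\mid h]\le4\kappa(h)\,\mathbb E[C_v\mid h].\tag{10}$$

Use induction from the leaves. Write $\kappa=\kappa(h)$ and $a=b(h)$. Let $m_1$ and $m_2$ be the conditional expected prices in the subtrees of the unmarked child and the light child. At a leaf, both are zero. Constraint (9) gives $a+m_1+m_2\le\kappa$.

The two subtrees are conditionally independent. The histories at their roots have $\kappa$-values $\kappa$ and $\kappa/2$, respectively. Hence

$$\begin{aligned}\mathbb E[C_v^2\mid h]&\le a^2+2a(m_1+m_2)+2m_1m_2+4\kappa m_1+2\kappa m_2\\&\le2\kappa a+2\kappa m_2+4\kappa m_1+2\kappa m_2\\&\le4\kappa(a+m_1+m_2).\end{aligned}$$

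This proves (10).

The records at heavy vertices are fixed, so the maximal non-heavy subtrees are rounded independently. By (10), the variance of the price in each is at most $4\delta R$ times its expectation. Summing and using (8) gives the third bound. ∎

### Meeting the Budget

To *trim* $S$, arrange its upgrades in any cyclic order. Keep the cyclically consecutive block $S'$ that maximizes $J'$ subject to $b(S')\le R$. If $b(S)\le R$, keep all of $S$.

**Lemma 8:** *For the correct guess, $\mathbb E J'(S')\ge\mathbb E J'(S)-4\sqrt\delta\,\mathrm{OPT}$.*

*Proof:* If $R=0$, all small upgrades are free and $S'=S$. Otherwise put

$$\theta=\max\left\{1,\frac{b(S)}{(1-\delta)R}\right\}.$$

Suppose $b(S)>R$. Represent the upgrades as consecutive arcs on a circle of circumference $b(S)$, with lengths equal to their prices. A uniformly placed window of length $R$ contains any given arc with probability at least $(1-\delta)R/b(S)$. So the arcs inside the window cover each demand covered by $S$ with probability at least $1/\theta$. It follows that $J'(S')\ge J'(S)/\theta$. This also holds when $b(S)\le R$.

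Since $S'$ is affordable, $J'(S')\le\mathrm{OPT}$. Hence $J'(S)-J'(S')\le(\theta-1)\mathrm{OPT}$. By Lemma 7 and $\delta\le1/4$,

$$\mathbb E(\theta-1)\le\frac{\delta R+\mathbb E|b(S)-\mathbb E\,b(S)|}{(1-\delta)R}\le\frac{\delta+2\sqrt\delta}{1-\delta}\le4\sqrt\delta.\qquad∎$$

Algorithm 1 collects the steps.

**Algorithm 1** History Rounding With Input $\epsilon>0$

```
for each set A of at most 1/δ² upgrades with b(A) ≤ B do
    record A as a candidate;
    R ← B − b(A); reset the weights of demands covered by A;
    for each power of two σ0 between twice the least positive
            weight and four times the total weight do
        for each consistent collection of at most 1/δ histories do
            declare their vertices heavy and fix their records;
            if the LP (6)–(9) is feasible then
                round an optimal solution to obtain S;
                trim S to S' and record A ∪ S' as a candidate;
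return the best candidate, keeping each node's earliest upgrade;
```

**Theorem 2:** *Consider PTM with treewidth at most $w$, route diversity at most $\rho$, and any number of periods. For every $\epsilon\in(0,1)$, Algorithm 1 always respects the budget and has expected value at least $(3/4-\epsilon)\mathrm{OPT}$. Its running time is*

$$I^{\,O(\epsilon^{-4}+\epsilon^{-2}p\log(p/\epsilon))},\qquad p=O(\rho w^2),$$

*which is polynomial for fixed $w$, $\rho$ and $\epsilon$.*

*Proof:* Every candidate has price at most $b(A)+R=B$. If $V=0$, the candidate $A$ from Lemma 4 suffices. Otherwise, one iteration uses that set $A$, the correct $\sigma_0$ and the correct heavy records. By Lemmas 4, 7 and 8, its candidate has expected value at least

$$\begin{aligned}J(A)+\tfrac34(1-18\delta)V-4\sqrt\delta\,\mathrm{OPT}&\ge\left(\tfrac34(1-18\delta)(1-\delta)-4\sqrt\delta\right)\mathrm{OPT}\\&\ge\left(\tfrac34-19\sqrt\delta\right)\mathrm{OPT}\\&\ge\left(\tfrac34-\epsilon\right)\mathrm{OPT}.\end{aligned}$$

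There are at most $(NT+1)^{1/\delta^2}$ choices of $A$, and polynomially many choices of $\sigma_0$. The histories can be listed by decoding the record sequences counted in Lemma 5. There are $N^{O(\delta^{-1}p\log(p/\delta))}$ guesses for the heavy records. Each LP has size polynomial in $I$ and the number of histories. Since $\delta=\Theta(\epsilon^2)$, the time bound follows. ∎

Robertson and Seymour proved that a minor-closed graph class of unbounded treewidth contains every planar graph [11]. Combining this with Proposition 1 gives the following.

**Corollary 1:** *Assume $\mathrm{NP}\not\subseteq\mathrm{BPP}$, and let all routes be unique shortest paths. On a minor-closed class of topologies, PTM has a randomized polynomial-time approximation with a constant ratio above $1-1/e$ if and only if the class has bounded treewidth. In that case, every ratio below $3/4$ is attainable.*

## V. RELATED WORK

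Table I lists the closest guarantees known to us.

**TABLE I: Guarantees for PTM and Related Coverage Problems**

| Reference | Setting | Ratio |
|---|---|---|
| [1] | Any routes, any $T$ | $1-1/e-\epsilon$ |
| [2] | Budgeted coverage, hence any PTM instance | $1-1/e$ |
| [12] | At most $k$ nodes per route, $T=1$ | $1-(1-1/k)^k$ |
| [13] | Budgeted coverage with linear 2-shallow cell complexity | $1-1/e+\Omega(1)$ |
| [14] | Trees, equal traffic between all pairs, $T=1$ | Exact |
| This work | Bounded treewidth and route diversity, any $T$ | $3/4-\epsilon$ in expectation |

**Coverage Beyond $1-1/e$:** The ratio of Ageev and Sviridenko [12] is $3/4$ for two-node routes and tends to $1-1/e$ as routes grow. Theorem 2 does not depend on route length.

Bhore, Chan and Manurangsi [13] obtain a small constant gain for set systems of linear 2-shallow cell complexity, and for unions of constantly many such systems. The condition requires that, in any subfamily, only linearly many pairs of sets occur as the exact cover of an element. PTM fails it already on a star, where a flow may join every pair of leaves.

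**Covering Paths in Networks:** Fink and Spoerhase [14] solve budgeted group betweenness exactly on trees. Their dynamic program relies on equal traffic between all pairs. With general rates, a star with an unaffordable center already encodes maximum vertex coverage. For that problem with unit prices, semidefinite programming gives ratio $0.92$ [15]. This is consistent with Theorem 1, whose treewidth bound depends on $\epsilon$.

The minimization problem of hitting lines in the plane was recently shown to admit no constant-factor approximation unless P = NP [16]. Proposition 1(b) is in a similar spirit, and we include it to delimit Theorem 2.

**Rounding on Tree Decompositions:** Conditional rounding along a decomposition was used for sparsest cut by Chlamtáč, Krauthgamer and Raghavendra [17]. Conditioning on an entire root path of a shallow decomposition is the method of Gupta, Talwar and Witmer [4], and constraints (6) follow their approach. Rounding values to multiples of a common unit and counting integer vectors of bounded sum is familiar from Chekuri and Khanna [18].

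The additions here are the two-stub description of route coverage, the encoding of deadlines by newly certified traffic in Lemma 6, and the variance constraints (9). Lemma 1 is Feige's construction [3]. The template carries it to unique shortest paths at bounded treewidth.

## VI. CONCLUSION

With bounded treewidth and bounded route diversity, the guarantee for gradual SDN upgrades rises from $1-1/e$ to $3/4-\epsilon$, for any number of periods and under a hard budget. Achieving any larger constant for all treewidth bounds is NP-hard.

These are worst-case results. The exponent of Algorithm 1 is large, and we have not evaluated it experimentally. The treewidth assumption suits sparse backbones, whereas measurements of the Internet as a whole indicate large treewidth [19]. We leave open the exact threshold for a particular small treewidth, such as trees, and whether the exponent can be made independent of $w$.
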